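# The Best Constant in the Lower Rosenthal Inequality for Symmetric Statistics of Second Order and Moments of Order at Least Four

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We show that the lower Rosenthal inequality for degenerate symmetric statistics of second order in independent, not necessarily identically distributed random variables holds with constant one for moments of every real order $t\ge4$. Examples show that constant one is impossible for $2<t<4$, and that for statistics of order three or more it is impossible for every $t>2$.

*Key words:* best constant, bilinear form, Cox–Kemperman inequality, moment, Rosenthal inequality, symmetric statistics

Two-sided moment estimates are a basic tool in the study of $U$-statistics, random multilinear forms and multiple stochastic integrals (see de la Peña & Giné, 1999; Giné *et al.*, 2000). Most work on their constants concerns the upper estimate. For non-negative or sign-symmetric summands the lower Rosenthal estimate holds with constant one for simple reasons. Summands that are only centred can cancel, and the lower constant measures how much they can do so.

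For linear statistics, the range in which nothing is lost is known.

**Theorem 1** (Cox & Kemperman, 1983)
*If $t\ge3$ and $\xi_1,\dots,\xi_n$ are independent random variables (r.v.s) with zero means and finite $t$th moments, then*
$$E\Big|\sum_{i=1}^n\xi_i\Big|^t\ge\sum_{i=1}^nE|\xi_i|^t .$$
*For $2<t<3$ this can fail already when $n=2$.*

Extensions to other moment functions are given in Utev (1985) and Ruzankin (2014). For exact versions of the upper estimate of Rosenthal (1970), see Figiel *et al.* (1997), Pinelis (2015) and Chen *et al.* (2026).

Let $X_1,\dots,X_n$ be independent r.v.s with values in a measurable space. For each $m$-element set $I\subseteq\{1,\dots,n\}$, let $Y_I$ be a real function of $X_i$, $i\in I$, such that
$$E|Y_I|^t<\infty,\qquad E(Y_I\mid X_k,\ k\ne i)=0\ \text{ (a.s.) for all } i\in I. \tag{1}$$
We call $T_n=\sum_IY_I$ a degenerate symmetric statistic of order $m$. For $m=2$ write $Y_{ij}=Y_{ji}=Y_{\{i,j\}}$ and set
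$$R_1=\sum_{i<j}E|Y_{ij}|^t,\qquad R_2=\sum_iE\Big(\sum_{j>i}E(Y_{ij}^2\mid X_i)\Big)^{t/2},$$
$$R_3=\sum_jE\Big(\sum_{i<j}E(Y_{ij}^2\mid X_j)\Big)^{t/2},\qquad R_4=\Big(\sum_{i<j}EY_{ij}^2\Big)^{t/2}.$$

**Theorem 2** (Ibragimov & Sharakhmetov, 1999, th. 6)
*For $t\ge2$ there are positive constants $A(t)$, $B(t)$ such that every degenerate symmetric statistic of second order satisfies*
$$A(t)\max(R_1,R_2,R_3,R_4)\le E|T_n|^t\le B(t)\max(R_1,R_2,R_3,R_4). \tag{2}$$

Giné *et al.* (2000) obtained estimates of this kind for all orders. Their lower bounds come from symmetrization and carry the factor $2^{-mt}$ for decoupled statistics, with a further loss in passing to ordinary ones. Exact bounds for bilinear forms in symmetric r.v.s were found in Ibragimov *et al.* (2001), and related extremal problems were studied in de la Peña *et al.* (2003). To our knowledge, the values of $A(t)$ available for general kernels all decrease at least exponentially in $t$.

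Our aim is to decide exactly when the lower estimate holds with no loss. For decoupled statistics of any order, repeated use of theorem 1 gives $E|T_n|^t\ge\sum_IE|Y_I|^t$ for $t\ge3$. For ordinary statistics the answer depends on the order.

Denote by $A^*(t)$ the largest admissible value of $A(t)$ in (2). Denote by $A_m(t)$ the largest constant such that
$$E|T_n|^t\ge A_m(t)\sum_IE|Y_I|^t$$
for all $n$ and all degenerate symmetric statistics of order $m$. A statistic with one term shows that none of these constants exceeds one.

**Theorem 3**
*If $t\ge4$, then every degenerate symmetric statistic of second order in independent r.v.s satisfies*
$$E|T_n|^t\ge\max(R_1,R_2,R_3,R_4). \tag{3}$$
*The inequality $E|T_n|^t\ge R_1$, $t\ge4$, remains true for dependent $X_1,\dots,X_n$, provided that (1) holds.*

**Theorem 4**
*Let $X_1,\dots,X_4$ be independent, with $P(X_i=1-p)=p$ and $P(X_i=-p)=1-p$. Let*
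$$T=2X_1X_2+2X_1X_3-X_2X_3\qquad\text{if }2<t<4,$$
$$T=(2t-2)X_1X_2(X_3+X_4)-(t-2)(X_1+X_2)X_3X_4\qquad\text{if }t\ge4,$$
*and let $Y_I$ be the monomials of $T$. Then there is $p_0(t)>0$ such that $E|T|^t<\sum_IE|Y_I|^t$ for $0<p<p_0(t)$.*

**Corollary 1**
*Let $t>2$. Then:*

*(a) $A^*(t)=1$ if and only if $t\ge4$;*

*(b) $A_m(t)=1$ if and only if either $m=1$ and $t\ge3$, or $m=2$ and $t\ge4$;*

*(c) $A_m(t)\le A_3(t)^{[m/3]}$, so that $A_m(t)\to0$ exponentially fast as $m\to\infty$.*

The next statement is a special case of theorem 3.

**Corollary 2**
*If $t\ge4$, $a_{ij}\in\mathbb R$, and $X_1,\dots,X_n$ are independent r.v.s with zero means and finite $t$th moments, then*
$$E\Big|\sum_{i<j}a_{ij}X_iX_j\Big|^t\ge\sum_{i<j}|a_{ij}|^tE|X_i|^tE|X_j|^t .$$

*Remark 1.* The main part of theorem 3 is the bound by $R_1$. For $t=4$ our proof amounts to the identity
$$ET_n^4-R_1=E\Big(T_n^2-\sum_{i<j}Y_{ij}^2\Big)^2+2\sum_{i<j<k}E(Y_{ij}Y_{ik}+Y_{ij}Y_{jk}+Y_{ik}Y_{jk})^2+\sum_{I\cap J=\emptyset}EY_I^2Y_J^2,$$
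where the last sum is over ordered pairs. For general $t$ we bound $|T_n|^t-\sum_I|Y_I|^t$ from below, pointwise, by a r.v. with non-negative mean. This is the classical approach to moment problems, in the spirit of Cox & Kemperman (1983). The work lies in finding the minorant, which is given in lemma 4.

We turn to the auxiliary results. In lemmas 1–4 we assume $t\ge4$ and write
$$r=t-2,\qquad \gamma=\frac2r,\qquad \lambda=\frac{r-2}{r+10}.$$
Thus $r\ge2$, $0<\gamma\le1$ and $0\le\lambda<1$.

**Lemma 1**
*For $0\le z\le1$ put $d=1-z$, $\zeta=z^{r/2}$ and $M=(z-z^r)/(1-z)$, with $M=r-1$ at $z=1$. Then*
$$0\le M-(r-1)\zeta\le\frac{(r-1)(r-2)}{6r}(1-\zeta)^2, \tag{4}$$
$$\zeta+d\ge\frac{4t-r(r-2)d}{2(3r+2)}. \tag{5}$$
*Moreover, for $u,v\ge0$,*
$$(u+v)^{1+\gamma}-u^{1+\gamma}-v^{1+\gamma}\le\gamma(uv^\gamma+vu^\gamma). \tag{6}$$

*Proof.* By continuity we may take $z=\exp(-2\theta)$ with $\theta>0$. With $\alpha=r-1$ we have $M=\zeta\sinh\alpha\theta/\sinh\theta$. For $k\ge1$,
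$$0\le\alpha^{2k}-1\le(\alpha^2-1)(\alpha^2+1)^{k-1}\le(r-2)r^{2k-1}.$$
Hence
$$0\le\sinh\alpha\theta-\alpha\sinh\theta=\alpha\theta\sum_{k\ge1}\frac{(\alpha^{2k}-1)\theta^{2k}}{(2k+1)!}\le\frac{\alpha(r-2)}{3r}(\cosh r\theta-1)\sinh\theta .$$
Since $\zeta(\cosh r\theta-1)=(1-\zeta)^2/2$, this gives (4).

The function $(1+x)\ln(1+x)-x\ln(3+x)$ vanishes at $0$ and $1$. Its second derivative is $(3-x)/((1+x)(3+x)^2)$, so the function is non-positive on $[0,1]$. Taking $x=2/r$ gives $(r/t)^{r/2}\ge t/(3r+2)$. The tangent to $z^{r/2}$ at $z=r/t$ gives $\zeta\ge(r/t)^{r/2}(2-td/2)$. As $\zeta\ge0$, we obtain $\zeta\ge t(2-td/2)/(3r+2)$, which is (5).

In (6) we may take $u=1\ge v$. The left side is then at most $(1+\gamma)v+\gamma v^2-v^{1+\gamma}$. It remains to use $v\le\gamma v^\gamma+(1-\gamma)v^{1+\gamma}$ and $v^2\le v^{1+\gamma}$. ∎

For real $a,b,c$ with $|a|\ge|b|\ge|c|$, put $s=a+b+c$, $\nu=(|a|^r+|b|^r+|c|^r)^{1/r}$ and
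$$\Delta=\frac t2\Big(|a|^r(b+c)^2+|b|^r(a+c)^2+|c|^r(a+b)^2\Big)-\frac r2\Big(\nu^t-|a|^t-|b|^t-|c|^t\Big).$$
For $t=4$ one has $\Delta=2(ab+bc+ca)^2$. For large $t$ this quantity can be negative, and a correction is needed. Call the triple *marked* if $ab>0$, $bc<0$ and $|b|\le2|c|$. For a marked triple set
$$\omega=t\lambda|a|^{r/2}|b|^{t/2},\qquad \delta=\frac{t\lambda^2}{2r}|b|^t .$$
For other triples set $\omega=\delta=0$.

**Lemma 2**
*For every triple, $\Delta+\omega(|s|-\nu)\ge\delta$.*

*Proof.* If $b=0$, both sides vanish. Otherwise, by homogeneity and a common change of sign, assume $a\ge|b|=1$. Put $z=|c|$ and $x=1+z^r$, and use the notation of lemma 1. Since $\nu^r=a^r+x$ and $1+\gamma\le2$, Taylor's formula gives
$$\nu\le a+\frac{a^{1-r}x}r,\qquad \nu^t\le a^t+(1+\gamma)\Big(a^2x+\frac{a^{2-r}x^2}r\Big). \tag{7}$$
Let $\kappa=r/t-1/r=(r-2)(r+1)/(rt)$. Using (7), $a^{2-r}\le1$ and $z^{2r}\le z^t$, we get
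$$\frac2t\Delta\ge a^r(b+c)^2+2a(c+bz^r)+z^2+\Big(1-\frac2r\Big)z^r+\kappa(1+z^t). \tag{8}$$
If $c=z$, every term on the right is non-negative. If $(b,c)=(-1,-z)$, the first two terms add up to at least $a((1+z)^2-4z)\ge0$. These triples are not marked, so the lemma holds for them.

Now let $(b,c)=(1,-z)$, so that $s=a+d$. Put $\mu=\lambda$ if $z\ge1/2$, and $\mu=0$ otherwise. Let $G=(2/t)(\Delta+\omega(s-\nu)-\delta)$. By (7),
$$G\ge\frac2t\Delta+2\mu a^{r/2}d-\frac{2\mu x+\mu^2}r .$$
With $w=(a-1)d\ge0$ we have
$$a^rd^2\ge d^2+rdw+\frac{r(r-1)}2w^2,\qquad 2a^{r/2}d\ge2d+rw,\qquad a(z-z^r)=z-z^r+Mw.$$
Therefore (8) yields
$$G\ge2d^2-1+\Big(3-\frac2r\Big)z^r+\kappa(1+z^t)+2\mu d-\frac{2\mu(1+z^r)+\mu^2}r+Q, \tag{9}$$
where
$$Q=\frac{r(r-1)}2w^2-(2M-rd-r\mu)w .$$

*Case $z<1/2$.* Here $\mu=0$. By convexity of $z^{r-1}$, the function $M$ increases in $z$. Hence
$$2M-rd\le1-2^{2-r}-\frac{r-2}2 .$$
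The right side is concave in $r$, vanishes at $r=2$ and $r=3$, and has slope $\ln2-1/2<1/5$ at $r=2$. Thus $Q\ge0$ for $r\ge3$, while for $r\le3$
$$Q\ge-\frac{(r-2)^2}{50r(r-1)}\ge-\frac{r-2}{50r}.$$

If $r\ge6$, then (9) gives $G\ge1/2-2/t-1/r>0$.

Let $r\le6$. We have $2d^2-1\ge-2z^2$, and $z^2-z^r$ increases on $[0,1/2]$. The inequality $1-\exp(-y)\le2y/(2+y)$ with $y=0.7(r-2)$ shows that
$$2(z^2-z^r)\le\frac{1-2^{2-r}}2\le\frac{7(r-2)}{7r+6}.$$
Consequently,
$$G\ge\kappa-\frac{7(r-2)}{7r+6}+Q=\frac{(r-2)(6-r)}{r(r+2)(7r+6)}+Q .$$
The last fraction is non-negative, and for $r\le3$ it is at least $(r-2)/(45r)$. So $G\ge0$.

*Case $z\ge1/2$.* Here $\mu=\lambda$. First note that
$$(r-1)(r+10)(1-\zeta)^2\le3r^2 .$$
For $r\ge5/2$ this holds because $3r^2-(r-1)(r+10)=(r-2)(2r-5)$. For $r\le5/2$ we have $\zeta>1/3$, and the left side is less than $9$.

By (4), therefore, $2M-r\lambda\le2(r-1)\zeta$. Minimizing over $w$ gives
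$$Q\ge-\frac{(2(r-1)\zeta-rd)^2}{2r(r-1)} .$$
Substitution into (9) gives
$$rG\ge r(\zeta+d)^2+\frac{r(r-2)}{2(r-1)}d^2+2\lambda rd+\zeta^2(r\kappa z^2-2\lambda)-\frac{2r}t-(1+\lambda)^2. \tag{10}$$
The fourth term is non-negative, since $r\kappa\ge3(r-2)/4\ge9\lambda$. Further,
$$\frac{2r}t+(1+\lambda)^2=2+\frac{3\lambda}{1+2\lambda}+2\lambda+\lambda^2\le2+5\lambda-\lambda^2. \tag{11}$$

Apply $y^2\ge2y_0y-y_0^2$ with $y=\zeta+d$ and $y_0=6/(r+4)$, and then use (5). This gives
$$r(\zeta+d)^2\ge H-2\lambda r(1+\rho)d, \tag{12}$$
where
$$\rho=\frac{16r-8}{(r+4)(3r+2)},$$
$$H=\frac{12r(2r^2+3r+10)}{(r+4)^2(3r+2)}=2+6\lambda+\frac{4\lambda(r-2)(11r-16)}{(r+4)^2(3r+2)}\ge2+6\lambda .$$
Combining (10)–(12) and minimizing over $d$, we obtain
$$rG\ge\lambda+\lambda^2+\frac{r(r-2)}{2(r-1)}d^2-2\lambda r\rho d\ge\frac{2\lambda}{r+10}\big(r+4-r(r-1)\rho^2\big).$$
Finally, $\rho^2\le29/(r+4)^2$ and
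$$(r+4)^3-29r(r-1)=r(r^2-17r+77)+64>0 .$$
Hence $G\ge0$ in this case too. ∎

We now regard two-element subsets $e,f,g$ of $\{1,\dots,n\}$ as edges, and three-element subsets $\tau$ as triangles. Given real numbers $y_e$, put
$$u_e=|y_e|^r,\qquad U=\sum_eu_e,\qquad N=U^{1/r},\qquad D_e=\sum_{f:\,f\cap e=\emptyset}y_f^2,\qquad D=\sum_eu_eD_e,$$
and, for $e=\{i,j\}$,
$$V_e=\sum_{k\notin e}(y_{ik}+y_{jk})^2+D_e .$$

Order the edges of each triangle by decreasing $|y_e|$, breaking ties lexicographically. Call the first one *leading* and the second one *middle*. The three values, in this order, form a triple $(a,b,c)$. It defines $s_\tau,\nu_\tau,\Delta_\tau,\omega_\tau,\delta_\tau$ and determines whether $\tau$ is marked. Put $\Omega=\sum_\tau\omega_\tau$.

The next lemma shows that pairs of disjoint edges pay for all interactions created by the correction $\omega$.

**Lemma 3**
*If $U>0$, then*
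$$\frac{\Omega^2}{2trU}+\sum_\tau\omega_\tau(N-\nu_\tau)\le\sum_\tau\delta_\tau+\frac r2D .$$

*Proof.* If $e\cup\{k\}$ is a marked triangle with leading edge $e$, let $b_{ek}$ be the absolute value on its middle edge. Otherwise let $b_{ek}=0$. By Cauchy's inequality,
$$\frac{\Omega^2}{2trU}\le\frac{t\lambda^2}{2r}\sum_e\Big(\sum_kb_{ek}^{t/2}\Big)^2\le\sum_\tau\delta_\tau+\frac{t\lambda^2}{2r}\sum_e\sum_{k\ne l}b_{ek}^rb_{el}^2,$$
where we used $2(xy)^{t/2}\le x^ry^2+y^rx^2$.

Consider a non-zero term of the last sum. The middle edge $g$ of $e\cup\{k\}$ joins $k$ to one end of $e$. Let $f$ join $l$ to the other end. Then $f\cap g=\emptyset$. Also $b_{el}\le2|y_f|$, because $f$ is an edge of the marked triangle $e\cup\{l\}$. So the term is at most $4u_gy_f^2$.

A given ordered pair $(g,f)$ arises at most twice. Indeed, $e\cup\{k\}$ is one of the two triangles in $g\cup f$ that contain $g$, and this triangle determines $e$, $k$ and $l$. Hence
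$$\frac{\Omega^2}{2trU}\le\sum_\tau\delta_\tau+\frac{4t\lambda^2}rD. \tag{13}$$

The first inequality in (4) implies $1-z^r\ge(r-1)z^{r/2-1}(1-z)$. For a marked triangle, take $z=\nu_\tau/N$ and use $\nu_\tau^r\ge2|ab|^{r/2}$. We get
$$\omega_\tau(N-\nu_\tau)\le\frac{2^{1/r}t\lambda}{(r-1)\sqrt{2U}}\,h_\tau\sum_{f\not\subset\tau}u_f,\qquad h_\tau=|b|\,|ab|^{t/4}. \tag{14}$$
The number $|ab|^{t/4}$ is the geometric mean of $|a||b|^{r/2}$ and $|b||a|^{r/2}$, and the second of these is the larger. Together with $|b|\le2|c|$, this gives
$$h_\tau\le|ac||b|^{r/2}+|bc||a|^{r/2},\qquad h_\tau\le b^2|a|^{r/2}. \tag{15}$$
Fix $f$. We estimate the sum of $h_\tau$ over the marked triangles that do not contain $f$.

First consider triangles disjoint from $f$. Let $L_+$, $L_-$ and $L$ be the symmetric matrices with zero diagonal and entries $\max(y_{ij},0)$, $\max(-y_{ij},0)$ and $|y_{ij}|^{r/2}$, where $i,j\notin f$. Their Hilbert–Schmidt norms satisfy $\|L_+\|^2+\|L_-\|^2=2D_f$ and $\|L\|^2\le2U$. In a marked triangle $ac<0$ and $bc<0$. By the first bound in (15), these triangles therefore contribute at most
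$$\operatorname{tr}(L_+L_-L)\le\|L_+\|\,\|L_-\|\,\|L\|\le\sqrt{2U}\,D_f .$$

Each remaining triangle consists of one vertex of $f$ and an edge $g$ disjoint from $f$. For a given $g$ there are at most two such marked triangles, and $b^2\le4y_g^2$ in each. We use the second bound in (15). If there is only one triangle, or the two leading edges differ, the contribution is at most $4y_g^2\sqrt{2U}$. If the leading edges coincide, they equal $g$. Then $b^2\le y_g^2$, and the contribution is at most $2y_g^2\sqrt U$.

In total, the sum of $h_\tau$ is at most $5\sqrt{2U}D_f$. Since $2^{1/r}\le1+1/r$, (14) gives
$$\sum_\tau\omega_\tau(N-\nu_\tau)\le\frac{5(r+1)t\lambda}{r(r-1)}D. \tag{16}$$
With $q=r-2\ge0$,
$$\frac r2-\frac{4t\lambda^2}r-\frac{5(r+1)t\lambda}{r(r-1)}=\frac{q^5+26q^3+(11q^4-76q^2+320)+16(q-2)^2(q+4)}{2r(r-1)(r+10)^2}.$$
This is positive, because $76^2<4\cdot11\cdot320$. The lemma follows from (13) and (16). ∎

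**Lemma 4**
*For all real $y_e$ and all $x\ge0$,*
$$x^t-\sum_e|y_e|^t\ge\frac t2\sum_eu_e(x^2-y_e^2-V_e)+\sum_\tau\omega_\tau(x-|s_\tau|). \tag{17}$$

*Proof.* We may assume $U>0$. The left side of (17) minus the right side equals
$$\varphi(x)+K-\sum_\tau\omega_\tau(x-|s_\tau|), \tag{18}$$
where
$$\varphi(x)=x^t-\frac t2Ux^2+\frac r2N^t,\qquad K=\frac t2\sum_eu_eV_e-\frac r2\Big(N^t-\sum_e|y_e|^t\Big).$$
On $[0,\infty)$ the function $\varphi$ has minimum zero, attained at $N$, and $\varphi''(x)\ge trU$ for $x\ge N$. Hence
$$\varphi(x)\ge\frac{trU}2\max(x-N,0)^2\ge\Omega(x-N)-\frac{\Omega^2}{2trU}. \tag{19}$$

By a *block* we mean either the three edges of a triangle or a pair of disjoint edges. Any two distinct edges lie in exactly one block. For a block $\beta$ put $U_\beta=\sum_{e\in\beta}u_e$. Then $U-u_e=\sum_{\beta\ni e}(U_\beta-u_e)$, and concavity gives
$$U^\gamma-u_e^\gamma\le\sum_{\beta\ni e}(U_\beta^\gamma-u_e^\gamma).$$
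Multiplying by $u_e$ and summing over $e$, we find
$$N^t-\sum_e|y_e|^t\le\sum_\beta\Big(U_\beta^{1+\gamma}-\sum_{e\in\beta}u_e^{1+\gamma}\Big).$$
By (6), the pairs of disjoint edges contribute at most $\gamma D$ to the right side. Therefore
$$K\ge\sum_\tau\Delta_\tau+\frac t2D-\frac r2\gamma D=\sum_\tau\Delta_\tau+\frac r2D. \tag{20}$$

By (19), (20) and lemma 2, expression (18) is at least
$$\sum_\tau\delta_\tau+\frac r2D-\frac{\Omega^2}{2trU}-\sum_\tau\omega_\tau(N-\nu_\tau).$$
This is non-negative by lemma 3. ∎

The last lemma is used for the examples.

**Lemma 5**
*Let $t>2$, and let $a_1,\dots,a_{m+1}$ be non-zero reals with sum one. Let $X_1,\dots,X_{m+1}$ be independent, with the distribution given in theorem 4. Put $Y_i=a_i\prod_{j\ne i}X_j$, $T=\sum_iY_i$ and*
$$\chi(a)=ta|a|^{t-2}-(t-1)|a|^t.$$
*Then, as $p\to0$,*
$$E|T|^t-\sum_iE|Y_i|^t=p^{m+1}\Big(1-\sum_i\chi(a_i)+o(1)\Big).$$

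*Proof.* Since $E(T-Y_i\mid X_j,\ j\ne i)=0$, the left side equals $EZ$, where
$$Z=|T|^t-\sum_i\big(|Y_i|^t+tY_i|Y_i|^{t-2}(T-Y_i)\big).$$
The event that exactly $l$ of the $X_j$ equal $-p$ has probability $O(p^{m+1-l})$.

If $l=0$, the probability is exactly $p^{m+1}$, and $Z\to1-\sum_i\chi(a_i)$.

If $l=1$, one $Y_i$ tends to $a_i$ and the others are $O(p)$. Taylor's formula gives $Z=O(p^2+p^{t-1})=o(p)$.

If $l\ge2$, all $Y_i$ are $O(p^{l-1})$, so $Z=O(p^{t(l-1)})=o(p^l)$. Summing over $l$ proves the lemma. ∎

*Proof of theorem 3.* We first prove the bound by $R_1$, using (1) only. Apply (17) with $y_e=Y_e$ and $x=|T_n|$. All terms are integrable by Hölder's inequality.

The r.v. $T_n^2-Y_e^2-V_e$ is the sum of the products $Y_fY_g$ with $f\setminus e\ne g\setminus e$. For such a product, some index $k\notin e$ belongs to exactly one of $f$ and $g$. Conditioning on all $X_l$, $l\ne k$, and using (1), we get $E|Y_e|^rY_fY_g=0$. Thus the first sum on the right of (17) has mean zero.

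Condition (1) also gives $E(T_n\mid X_i,\ i\in\tau)=s_\tau$. The r.v. $\omega_\tau$ is a non-negative function of $X_i$, $i\in\tau$. By the conditional Jensen inequality,
$$E\,\omega_\tau(|T_n|-|s_\tau|)\ge0 .$$
Taking expectations in (17), we obtain $E|T_n|^t\ge R_1$.

Now let the $X_i$ be independent. Put
$$\sigma_j^2=\sum_{i<j}E(Y_{ij}^2\mid X_j),\qquad W_j=\sum_{k\le j}\sigma_k^r,$$
with $\sigma_j\ge0$ and $W_0=0$. For two distinct edges, some index other than $j$ belongs to exactly one of them. So the $Y_e$ are conditionally orthogonal given $X_j$, and
$$E(T_n^2\mid X_j)=\sum_eE(Y_e^2\mid X_j)\ge\sigma_j^2+\sum_{k<j}E\sigma_k^2. \tag{21}$$
Subadditivity of $x^\gamma$ gives
$$W_j^{1+\gamma}-W_{j-1}^{1+\gamma}=\frac tr\int_0^{\sigma_j^r}(W_{j-1}+x)^\gamma\,dx\le\sigma_j^t+\frac tr\,\sigma_j^r\sum_{k<j}\sigma_k^2. \tag{22}$$

Let $S=\sum_{k<j}E\sigma_j^r\,E\sigma_k^2$, the sum being over both indices. By (21), $ET_n^2W_n\ge R_3+S$. By (22) and independence, $EW_n^{1+\gamma}\le R_3+(t/r)S$. Young's inequality now yields
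$$E|T_n|^t\ge\frac t2ET_n^2W_n-\frac r2EW_n^{1+\gamma}\ge R_3 .$$

Reversing the order of the indices gives the bound by $R_2$. Finally, $E|T_n|^t\ge(ET_n^2)^{t/2}=R_4$. This proves (3). ∎

*Proof of theorem 4.* By lemma 5, it suffices to show that $\sum_i\chi(a_i)>1$ once the coefficients of $T$ are scaled to have sum one.

For $2<t<4$ the scaled coefficients are $2/3,\ 2/3,\ -1/3$, and
$$3^t\Big(1-\sum_i\chi(a_i)\Big)=\psi(t),\qquad \psi(t)=3^t-(t+2)2^t+4t-1 .$$
The function $\psi$ is a linear combination of $3^t$, $t2^t$, $2^t$, $t$ and $1$. By Rolle's theorem it has at most four real zeros, counted with multiplicity. Since $\psi(0)<0$ and $\psi(t)\to+\infty$ as $t\to\infty$, the number of positive zeros is odd. We have $\psi(1)=\psi(2)=\psi(4)=0$, so there are no other positive zeros. As $\psi(3)=-2$, the function is negative on $(2,4)$.

For $t\ge4$ the scaled coefficients are $1-1/t$ and $1/t-1/2$, each taken twice. We use $(1-1/t)^{t-1}\ge\exp(-1)$ and $(1-2/t)^{t-1}\le\exp(-2)$. They give
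$$\chi\Big(1-\frac1t\Big)=\Big(1-\frac1t\Big)^{t-1}\Big(2-\frac1t\Big)\ge\frac74\exp(-1)>0.64,$$
$$-\chi\Big(\frac1t-\frac12\Big)\le3t\,2^{-t}\Big(1-\frac2t\Big)^{t-1}\le\frac34\exp(-2)<0.11 .$$
Hence $\sum_i\chi(a_i)>1.06$. ∎

*Proof of corollary 1.* We have $A^*(t)\le A_2(t)\le1$. So theorems 3 and 4 give (a) and the case $m=2$ of (b). The case $m=1$ is theorem 1.

The product of two degenerate statistics of orders $m$ and $l$, based on independent samples, is a degenerate statistic of order $m+l$. Both $E|T_n|^t$ and $\sum_IE|Y_I|^t$ are multiplicative under this operation. Therefore
$$A_{m+l}(t)\le A_m(t)A_l(t)\le A_m(t).$$
By theorem 4, $A_3(t)\le A_2(t)<1$ for $2<t<4$, and $A_3(t)<1$ for $t\ge4$. This proves the rest of (b), and also (c). ∎

The decay in corollary 1(c) cannot be faster than exponential. The map sending a function to the family of its Hoeffding components of order $m$ has norm at most one from $L^2$ to $\ell^2(L^2)$, and at most $2^m$ from $L^\infty$ to $\ell^\infty(L^\infty)$. The standard Riesz–Thorin argument then gives $A_m(t)\ge2^{m(2-t)}$. We have not determined the values of $A^*(t)$ and $A_m(t)$ in the cases where they are less than one.
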